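# On minimum-cost dependents of constraint systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a finite set $\Gamma$ of relations on a finite domain. A dependent of a system of constraints over $\Gamma$ is an unsatisfiable subsystem. Cornaz solved a linear relaxation of the maximum co-biclique problem by computing minimum-cost dependents for one such $\Gamma$. This paper treats every $\Gamma$. If the core of $\Gamma$ has a near-unanimity polymorphism, a minimum-cost dependent can be approximated in polynomial time within a factor depending only on $\Gamma$, for all nonnegative costs. Otherwise every constant factor is NP-hard to achieve, even with costs 0 and 1. We also prove that the associated relaxation has a polynomial-size extended formulation if and only if the irreducible unsatisfiable systems have bounded treewidth. Assuming FPT $\ne$ W[1], the same condition characterizes when the relaxation, or the minimum-cost dependent problem, can be solved exactly in polynomial time.

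**Keywords.** Dependent set, unsatisfiable subsystem, near-unanimity, approximation, extended formulation.

**Mathematics Subject Classification.** 90C27, 68Q17, 68W25, 08A70.

## 1. Introduction

Let $D$ be a finite nonempty set. A *language* $\Gamma$ is a finite family of relations on $D$. An *instance* $I=(V,E)$ has a finite set $V$ of variables and a finite set $E$ of constraints. Each constraint $e$ has a relation $R_e\in\Gamma$ and a tuple of variables $v_e$, its *scope*. A map $\sigma:V\to D$ satisfies $e$ if $\sigma(v_e)\in R_e$. A set $F\subseteq E$ is a *dependent* if no map satisfies all its members.

The *minimum-cost dependent problem* for $\Gamma$ asks, given $I$ and $c\in\mathbb Q_+^E$, for a dependent $F$ minimizing $c(F)=\sum_{e\in F}c_e$. With $c=1-x$, it solves the separation problem of

$$
(P)\quad\begin{cases}
\max\ \sum_{e\in E}w_ex_e\\
0\le x_e\le 1 & (e\in E),\\
x(F)\le |F|-1 & (F\text{ a dependent}),
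\end{cases}
$$

which relaxes the search for a satisfiable subsystem of maximum weight. We write $P(I)$ for the feasible region of $(P)$.

Co-bicliques give an example. Take $D=\{-1,0,1\}$ and one variable for each node of a graph. Impose $u=v\ne0$ for each edge $uv$, and impose $|u+v|\le1$, at cost zero, for each non-edge. A set of edges is consistent with the non-edges exactly when it is contained in the edge set of two disjoint cliques. Cornaz [7] showed that the minimal inconsistent sets come from odd cycles with pendant edges, and found a cheapest one in an auxiliary signed graph. Related formulations exist for bicliques [8] and induced bipartite subgraphs [9]. Our question is for which constraints this approach can succeed.

Several other cases have been studied. Buresh-Oppenheim and Mitchell [6] find a smallest unsatisfiable subset of a 2-CNF formula in polynomial time. De Haan, Kanj and Szeider [18] study the parameterized problem for several classes of constraints. Feldmann and Marx [11], for directed Steiner networks, and Amarilli, Groz and Wein [1], for walks of prescribed modular length, obtain algorithms by bounding the width of minimal solutions. For the different problem of deleting a cheapest set of constraints that meets all dependents, Dalmau, Krokhin and Manokaran [10] show that constant-factor approximation requires near-unanimity, for languages with equality and constants, unless P = NP. We know of no classification of the polynomial-time solvability or constant-factor approximability of the minimum-cost dependent problem over all finite languages.

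We give both. The main result, Theorem 4.1, says that if P $\ne$ NP, a constant-factor approximation exists exactly when the core of $\Gamma$ has a near-unanimity polymorphism. This condition is decidable [3]. The algorithm rests on a structural theorem: for these languages every dependent can be unfolded into an unsatisfiable instance of bounded treewidth *that uses each constraint a bounded number of times*. Barto, Kozik and Willard [4] obtained bounded width, and our contribution is the bound on repetitions. Theorem 5.1 then characterizes the languages for which $(P)$ has a polynomial-size extended formulation and, if FPT $\ne$ W[1], those for which exact polynomial algorithms exist.

Section 2 contains definitions and tools. The structural theorem is proved in Section 3. Section 4 deals with approximation, and Section 5 with the exact solution of $(P)$.

## 2. Preliminaries

The language $\Gamma$ is fixed throughout, and $r$ is its largest arity. An operation on $D$ is a *polymorphism* if, applied coordinatewise, it preserves every relation of $\Gamma$. An operation $f$ of arity at least three is a *near-unanimity* operation if it returns $x$ whenever all its arguments but at most one equal $x$.

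Restricting $\Gamma$ to a smallest image of a unary polymorphism gives the *core* of $\Gamma$. This does not change the dependents of any instance. Every unary polymorphism of a core is a permutation, and its inverse is again a polymorphism.

The *graph* of an instance joins two variables when they share a scope. Treewidth and pathwidth refer to this graph. A *homomorphism* $h:J\to I$ maps variables to variables and constraints to constraints, with $R_{h(e)}=R_e$ and $v_{h(e)}=h(v_e)$. Its *congestion* is the largest number of preimages of a constraint.

**Definition 2.1.** An *obstruction* of $I$ is an unsatisfiable instance $J$ together with a homomorphism $h:J\to I$. Its cost is $\sum_{e}c_{h(e)}$, the sum being over the constraints of $J$.

An unsatisfiable instance $A$ without unused variables is *irreducible* if, for every obstruction $J$ of $A$ with congestion one and without unused variables, the map $J\to A$ is an isomorphism.

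In other words, an irreducible instance becomes satisfiable when a constraint is deleted or the occurrences of a variable are split between two variables.

**Lemma 2.2.** *Every dependent contains the image of an irreducible obstruction of congestion one.*

*Proof.* Consider the obstructions of congestion one, without unused variables, whose image lies in the dependent. Choose $A$ among them with the fewest constraints and then the most variables. Any such obstruction of $A$ is onto on constraints, hence onto on variables, hence bijective on both. □

The following dynamic program takes the place of the auxiliary graph of [7]. Fix $k\ge1$. A *state* is a pair $(p,R)$ with $p\in V^k$ and $R\subseteq D^k$. A *derivation* is a tree of applications of the following rules.

1. Obtain $(p,D^k)$ at cost 0.
2. If $v_e=(p_{i_1},\dots,p_{i_j})$, obtain $(p,\{d:(d_{i_1},\dots,d_{i_j})\in R_e\})$ at cost $c_e$.
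3. From $(p,R)$ and $(p,R')$ obtain $(p,R\cap R')$.
4. From $(p,R)$ obtain $(p',R')$, where $p'$ agrees with $p$ outside one coordinate $i$, and $R'$ consists of all tuples that agree with a member of $R$ outside coordinate $i$.

The cost of a derivation is the sum of the costs of its leaves. A *$k$-refutation* is a derivation of a state $(p,\emptyset)$.

**Lemma 2.3.** *The constraints used by a $k$-refutation form a dependent of no greater cost. Every obstruction of treewidth less than $k$ gives a $k$-refutation of the same cost. For fixed $k$, the constraints of a cheapest $k$-refutation, if there is one, can be found in polynomial time.*

*Proof.* By induction, a map $\sigma$ satisfying the constraints used to derive $(p,R)$ has $\sigma(p)\in R$. This proves the first assertion.

For the second, root a tree decomposition of the obstruction and assign each constraint to one bag containing its scope. Color the variables with $1,\dots,k$ so that the colors in each bag are distinct. Associate a state $(p,R)$ with each bag. The tuple $p$ lists the images of its variables by color, with arbitrary entries for unused colors. The relation $R$ describes the assignments of the bag that extend to a solution of the constraints in its subtree. To derive this state, apply rule 4 to the state of each child at every color not carried by a shared variable, and then use rules 1–3. Each constraint of the obstruction is paid for once.

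There are polynomially many states and rule applications, so Knuth's extension of Dijkstra's algorithm [21] gives the last assertion. □

We shall use two known theorems.

**Theorem 2.4** (Barto, Kozik and Willard [4]). *If $\Gamma$ has a near-unanimity polymorphism, there is an integer $k$ such that every unsatisfiable instance has an obstruction of pathwidth less than $k$.*

**Theorem 2.5** (Simon [23]). *For every finite semigroup there is an integer $H$ such that every nonempty finite sequence of its elements labels the leaves of an ordered tree of height at most $H$ with the following property. Each internal node is labeled by the product of its children, and either it has two children or all its children have the same idempotent label.*

## 3. Unfolding the dependents

In this section $\Gamma$ has a near-unanimity polymorphism $f$, and $k\ge r$ is as in Theorem 2.4. A set of tuples is *closed* if $f$ preserves it. Solution sets of instances are closed, and so are products, intersections, projections and compositions of closed relations.

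We write $RR'$ for the composition of binary relations, $R^+$ for the transitive closure, and $R(X)$ for the set of successors of elements of $X$. If $R$ is closed and reflexive, then $R^+$ is a power of $R$, so it is closed.

A subset $X$ of $Y$ *absorbs* $Y$ if $f$ takes a value in $X$ whenever all its arguments lie in $Y$ and at most one lies outside $X$. The next lemma is a standard absorption argument.

**Lemma 3.1.** *Let $R_0$ absorb a binary relation $R$. If $(a,a),(b,b)\in R_0$ and $(a,b)\in R^+$, then $(a,b)\in R_0^+$.*

*Proof.* Let $a=x_0,\dots,x_n=b$ be a walk in $R$. For each argument position of $f$, the sequence

$$f(b,\dots,b,x_i,a,\dots,a),\qquad i=0,\dots,n,\tag{1}$$

is a walk in $R_0$. These walks concatenate to a walk from $a$ to $b$. □

The next lemma is the key step. We will use it to show that each constraint of a long chain can either be deleted or serve as the end of a shortcut.

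**Lemma 3.2.** *Let $U,C\subseteq D^k$ be closed, and let $a,b\in U$. Let $\preceq$ be maximal among the closed preorders on $U$ that omit $(a,b)$. Let $S^*\subseteq U\times D^k\times U$ be closed, and put $S=\{(x,s,y)\in S^*:s\in C\}$. Suppose that the projection of $S$ on its two outer coordinates is reflexive on $U$ and contained in $\preceq$. Then at least one of the following holds:*

(i) *$(x,s,y)\in S^*$ implies $x\preceq y$;*

(ii) *$(x,s,x')\in S$ and $(y',s,y)\in S$ imply $x\preceq y$.*

*Proof.* Whenever $(x',s,y')\in S^*$, $x\preceq x'$ and $y'\preceq y$, add $(x,s,y)$ to $S^*$, and update $S$ accordingly. This preserves the hypotheses and can only strengthen the conclusions. We say that the resulting relations are *saturated*.

Assume that (i) fails. Let $R$ be the outer projection of $S^*$, and put $K=R^+$. This is a closed preorder that strictly contains $\preceq$, so $(a,b)\in K$. Define

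$$T=\{(x,y):\ (x,s,x),(y,s,y)\in S\text{ for some }s\}.$$

This relation is closed, reflexive and symmetric.

**Claim 1.** *$T\cap K$ is contained in $\preceq$.*

Let $(x,y)\in T\cap K$, with witness $s$, and put $R_s=\{(x',y'):(x',s,y')\in S\}$. Since $f$ is a near-unanimity operation, $R_s$ absorbs $R$. It contains $(x,x)$ and $(y,y)$, so $(x,y)\in R_s^+$ by Lemma 3.1. As $R_s$ is contained in $\preceq$, Claim 1 follows.

**Claim 2.** *$T$ is contained in $\preceq$.*

This is a distributivity property of closed preorders (compare [17]), and we prove it directly. Let $N=(T\cup{\preceq})^+$, which is a closed preorder. It suffices to show that $N\cap K$ is contained in $\preceq$. Indeed, $N$ then omits $(a,b)$, and so equals $\preceq$ by maximality.

Suppose not. Choose $(u,v)\in N\cap K$ with $u\not\preceq v$ for which

$$[u,v]=\{y:(u,y),(y,v)\in K\}$$

is smallest. Take a walk from $u$ to $v$ in $T\cup{\preceq}$ and apply construction (1), with $u,v$ in place of $a,b$. Since $T$ and $\preceq$ are closed and reflexive, the result is again a walk from $u$ to $v$ in $T\cup{\preceq}$. It stays in $[u,v]$, because each of its terms lies, with respect to $K$, between $f(u,\dots,x_i,\dots,u)=u$ and $f(v,\dots,x_i,\dots,v)=v$.

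Let $y$ be its first term with $u\not\preceq y$, and let $y^-$ be the preceding term. We have $(u,y)\in N\cap K$ and $[u,y]\subseteq[u,v]$. By minimality the two intervals are equal, so $(v,y)\in K$. Hence $(y^-,y)\in K$. This pair also belongs to $T\cup{\preceq}$, so Claim 1 gives $y^-\preceq y$. Thus $u\preceq y$, a contradiction which proves Claim 2.

**Claim 3.** *Let $M\subseteq U\times D^k$ be closed. Suppose that*

(a) *$(x,s,x)\in S$ implies $(x,s)\in M$;*

(b) *$(x,s)\in M$ and $(y,s,y)\in S$ imply $x\preceq y$.*

*Then $(x,s)\in M$ and $(y',s,y)\in S$ imply $x\preceq y$.*

Let $Q$ consist of the pairs $(x,y)$ for which there are $s,y'$ with $(x,s)\in M$ and $(y',s,y)\in S$. It is closed and reflexive. Fix $x_0\in U$ and put $W=Q^+(x_0)$. Applying $f$ to pairs $(x_0,w)$ with $w\in W$ and to one pair $(u,u)$ shows that $W$ absorbs $U$.

Define $Q_0$ in the same way as $Q$, with the additional requirement $y'\in W$. Then $Q_0$ absorbs $Q$ and contains $(w,w)$ for every $w\in W$. Lemma 3.1 gives $W=Q_0^+(x_0)$. Consequently the sets

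$$L_0=\{y:x_0\preceq y\},\qquad L_{j+1}=Q_0(L_j)$$

increase to $W$. By saturation they are upward closed with respect to $\preceq$. We must show that $L_0=W$.

Otherwise $L_j\ne W=L_{j+1}$ for some $j$. Choose $y$ minimal in $W\setminus L_j$ with respect to $\preceq$. There are $x\in L_j$, $y'\in W$ and $s$ with $(x,s)\in M$ and $(y',s,y)\in S$. Since $y'\preceq y$, we have $y'\notin L_j$, and minimality gives $y\preceq y'$. By saturation, $(y,s,y)\in S$. Now (b) gives $x\preceq y$, so $y\in L_j$. This contradiction proves Claim 3.

Claim 3 remains valid when $\preceq$ is reversed and the outer coordinates of $S$ are exchanged. Apply that version to $M=\{(x,s):(x,s,x)\in S\}$, for which (b) follows from Claim 2. We obtain

$$(x,s,x')\in S,\quad (y,s,y)\in S\quad\Longrightarrow\quad x\preceq y.$$

This is hypothesis (b) for $M=\{(x,s):(x,s,x')\in S\text{ for some }x'\}$. A second application of Claim 3 gives (ii). □

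Now fix an instance $I=(V,E)$.

**Definition 3.3.** For $p,p'\in V^k$, a *link* from $p$ to $p'$ is an instance $J$ with a homomorphism to $I$ and two $k$-tuples of variables, its *input* and *output*, whose images are $p$ and $p'$. The entries of these tuples are its *terminals*. Its *relation* $[J]\subseteq D^k\times D^k$ is the set of pairs of values that solutions of $J$ give to the input and output.

The *series composition* $J_1\cdots J_n$ of consecutive links takes disjoint copies and identifies each output with the next input. Its relation is $[J_1]\cdots[J_n]$. The *parallel composition* of links from $p$ to $p'$ identifies all inputs and all outputs, and its relation is the intersection of their relations. The empty parallel composition has $2k$ distinct terminals and no constraints.

Either composition of any number of links of treewidth at most $t$ has treewidth at most $t+2k$. To see this, add the terminals of each link to all its bags and join the decompositions in order.

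Congestion, however, can grow with the number of links. The next lemma prevents this growth. Put $\delta=|D|^k$ and $\lambda=10\,\delta^2\,2^{\delta^3}$.

**Lemma 3.4.** *For $i=1,\dots,n$, let $J_i$ be a link from $p_{i-1}$ to $p_i$, of treewidth at most $t$ and congestion at most $\gamma$. Suppose that all the $J_i$ have the same relation $\rho$, and that $\rho\rho=\rho$. Then there is a link from $p_0$ to $p_n$ with relation $\rho$, treewidth at most $t+8k$, and congestion at most $\lambda\gamma$.*

*Proof.* For $n\le4$ use the series composition. Assume $n\ge5$. Put $U=\{x:(x,x)\in\rho\}$, and let $\Delta$ be the identity relation on $U$. The set $U$ is closed, and $\rho\cap U^2$ is a closed preorder on it.

Every pair of $\rho$ is joined by arbitrarily long walks in $\rho$. A long walk repeats an internal vertex, which belongs to $U$ by transitivity. Therefore

$$\rho=\rho\Delta\rho.\tag{2}$$

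Fix $(a,b)\in U^2\setminus\rho$. Extend $\rho\cap U^2$ to a maximal closed preorder $\preceq$ on $U$ omitting $(a,b)$. We first construct a link of small congestion that excludes this one pair.

A *window* is one of the instances $J_{i-1}J_iJ_{i+1}$, where $3\le i\le n-2$. Consider series compositions

$$Z=J_2\,Y_1\cdots Y_m\,J_{n-1},\qquad m\ge1,$$

in which each $Y_j$ is a window with some choice of input and output. A solution of $Z$ is *good* if its input and output values both lie in $U$. Call $Z$ a *route* if

(R1) every solution of every $Y_j$ extends to a good solution of $Z$;

(R2) $[Z]\cap U^2$ contains $\Delta$ and is contained in $\preceq$.

**Claim 1.** *A route exists.*

Take all the windows in order, each with the terminals of its middle link. Each then has relation $\rho\cap W^2$, where $W\supseteq U$ is the set of elements with both a predecessor and a successor in $\rho$. This gives (R2). If $(x,y)\in\rho\cap W^2$, then by (2) there are $u,u'\in U$ with $(u,x),(y,u')\in\rho$. Using $u$ at all earlier terminals and $u'$ at all later ones gives (R1), and Claim 1 follows.

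Choose a route $Z$ with $m$ minimum. Extend scopes to $k$-tuples by repeating their last entry. For a constraint $z$ of some $Y_j$, let $S_z$ be the set of triples

$$(\sigma(\text{input}),\ \sigma(v_z),\ \sigma(\text{output})),$$

where $\sigma$ ranges over the good solutions of $Z$. Call $z$ a *cut* if $S_z$ satisfies (ii) of Lemma 3.2.

**Claim 2.** *If cuts $z$ of $Y_i$ and $z'$ of $Y_j$ have the same image in $I$ and $S_z=S_{z'}$, then $|i-j|\le1$.*

Suppose that $j\ge i+2$. Let $Z_1$ be $J_2Y_1\cdots Y_i$ with new output $v_z$, and let $Z_2$ be $Y_j\cdots Y_mJ_{n-1}$ with new input $v_{z'}$. These two tuples have the same image, so $Z'=Z_1Z_2$ is a link.

By (R1), every solution of $Z_1$ with input value in $U$ is the restriction of a good solution of $Z$: extend its restriction to $Y_i$, and use that extension to the right of $Y_i$. The symmetric statement holds for $Z_2$. Hence

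$$[Z']\cap U^2=\{(x,y):(x,s,x'),(y',s,y)\in S_z\text{ for some }s,x',y'\}.$$

This contains $[Z]\cap U^2$, and it is contained in $\preceq$ because $z$ is a cut. So $Z'$ satisfies (R2).

A solution of a window of $Z_1$ extends to a good solution of $Z$, which gives a triple of $S_z$. Some good solution of $Z$ gives the same triple at $z'$. Using the first solution on $Z_1$ and the second on $Z_2$ gives a good solution of $Z'$. The windows of $Z_2$ are treated in the same way, so $Z'$ satisfies (R1). Thus $Z'$ is a shorter route, a contradiction which proves Claim 2.

Now delete, one at a time, all constraints of $Y_1,\dots,Y_m$ that are not cuts, keeping all variables. We check that (R2) is preserved. When $z$ is to be deleted, let $S$ and $S^*$ be its sets of triples before and after the deletion. They satisfy the hypotheses of Lemma 3.2, with $C$ expressing the constraint $z$. Earlier deletions have only added solutions, so $S\supseteq S_z$ and (ii) fails. Therefore (i) holds, as required.

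Call the resulting link $Z_{ab}$. Its treewidth is at most $t+4k$. There are at most $2^{\delta^3}$ possible sets $S_z$, and each window has congestion at most $3\gamma$. By Claim 2, the congestion of $Z_{ab}$ is at most $2\gamma+6\gamma\,2^{\delta^3}$.

Since $J_2$ and $J_{n-1}$ are intact, $[Z_{ab}]=\rho[Z_{ab}]\rho$. Together with (R2) and (2), this gives

$$\rho\subseteq[Z_{ab}],\qquad (a,b)\notin[Z_{ab}].$$

Let $X$ be the parallel composition of the links $Z_{ab}$ over all $(a,b)\in U^2\setminus\rho$. The link $J_1XJ_n$ satisfies the required bounds on treewidth and congestion. Its relation $\rho'=\rho[X]\rho$ contains $\rho$ and is contained in every $[Z_{ab}]$. Hence $\Delta\rho'\Delta\subseteq\rho$. By (2),

$$\rho'=\rho\Delta\rho'\Delta\rho\subseteq\rho,$$

so $\rho'=\rho$. □

**Theorem 3.5.** *If the core of $\Gamma$ has a near-unanimity polymorphism, there are constants $t$ and $\alpha$ such that every unsatisfiable instance has an obstruction of treewidth at most $t$ and congestion at most $\alpha$.*

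*Proof.* Replace $\Gamma$ by its core, and let $J$ be the obstruction given by Theorem 2.4. Take a path decomposition of $J$ with nonempty bags $B_1,\dots,B_n$ of size at most $k$. After repeating bags, we can assign the constraints to distinct bags containing their scopes. List each bag as a $k$-tuple, with repetitions if necessary, and put $B_{n+1}=B_n$.

Let $J_i$ be the link with variables $B_i\cup B_{i+1}$, input $B_i$, output $B_{i+1}$, and the constraint assigned to $B_i$, if any. It has treewidth at most $2k$ and congestion at most one. The composition $J_1\cdots J_n$ is $J$, so its relation is empty.

Apply Theorem 2.5 to $[J_1],\dots,[J_n]$ in the semigroup of binary relations on $D^k$. For a node of height $j$, there is a link with the same ends and relation as the composition of its leaves, with treewidth at most $2k+8kj$ and congestion at most $\lambda^j$. This follows by induction, using series composition at nodes with two children and Lemma 3.4 at the others. The link at the root has empty relation, so it is an obstruction. Take $t=2k+8kH$ and $\alpha=\lambda^H$. □

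## 4. Approximating a minimum-cost dependent

We recall the results needed for the lower bound. Suppose that $\Gamma$ is a core. Let $\mathbf A$ be the algebra on $D$ whose operations are the polymorphisms $g$ satisfying $g(x,\dots,x)=x$. Let $\mathcal V$ be the variety it generates. Every finitely generated member of $\mathcal V$ is a homomorphic image of a subalgebra of a finite power of $\mathbf A$.

* **(F1)** Every subalgebra of a finite power of $\mathbf A$ is definable by an existentially quantified conjunction of relations of $\Gamma$, equalities, and conditions $v=d$ with $d\in D$ [13].
* **(F2)** If $\mathcal V$ is congruence distributive, then $\Gamma$ has a near-unanimity polymorphism [3].
* **(F3)** If $\mathcal V$ is not congruence meet-semidistributive, it contains a finite algebra whose universe is a nontrivial abelian group and whose operations are group homomorphisms [19, 24].
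* **(F4)** The variety $\mathcal V$ is congruence modular if all its members have the following *shifting property* [16]. For congruences $\theta,\eta,\psi$ with $\theta\cap\eta\subseteq\psi$, the conditions $(a,c),(b,d)\in\theta$, $(a,b),(c,d)\in\eta$ and $(c,d)\in\psi$ imply $(a,b)\in\psi$.
* **(F5)** Fix $\beta>1$. Given a family $\mathcal S$ of subsets of $\{1,\dots,n\}$ and an integer $K$, it is NP-hard to distinguish whether $K$ members of $\mathcal S$ partition the ground set or every cover has at least $\beta K$ members [2, 5].

**Theorem 4.1.** *Let $\Gamma$ be a finite language on a finite domain.*

(i) *If the core of $\Gamma$ has a near-unanimity polymorphism, the minimum-cost dependent problem has a polynomial-time approximation algorithm whose ratio depends only on $\Gamma$.*

(ii) *Otherwise the problem is NP-hard to approximate within any constant, even with costs in $\{0,1\}$.*

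*Proof.* (i) Apply Theorem 3.5 to the subinstance formed by an optimal dependent $F$. It gives an obstruction of treewidth at most $t$ and cost at most $\alpha c(F)$. Lemma 2.3, with $k=t+1$, finds a dependent of at most that cost.

(ii) We may assume that $\Gamma$ is a core. A modular meet-semidistributive lattice is distributive. By (F2), therefore, $\mathcal V$ is not congruence meet-semidistributive or not congruence modular. This case distinction follows [10].

**Claim.** *There are a finite algebra $\mathbf M\in\mathcal V$, an element $0\in M$, and finitely many subalgebras of finite powers of $\mathbf M$ with the following property. From $\mathcal S$ one can construct in polynomial time a system of constraints over these relations, having a variable $s_X$ for each $X\in\mathcal S$, such that:*

(a) *if $\mathcal C\subseteq\mathcal S$ partitions the ground set, no solution has $s_X=0$ for all $X\in\mathcal C$;*

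(b) *for each $i\in\{1,\dots,n\}$, some solution has $s_X=0$ for all $X$ not containing $i$.*

In the first case, take $\mathbf M$ from (F3) and fix a nonzero element $g$. Use the equations

$$y_1+\dots+y_n=g,\qquad s_X=\sum_{i\in X}y_i\quad(X\in\mathcal S).$$

With auxiliary variables, they require only singletons and the relation $x+y=z$, all of which are subalgebras. Summing over $\mathcal C$ proves (a). For (b), take $y_i=g$ and all other $y_j=0$.

In the second case, let $\mathbf M$ be the free algebra of $\mathcal V$ on two generators $0,1$. Let $R\subseteq M^3$ be the subalgebra generated by

$$(0,0,0),\quad(0,1,1),\quad(1,0,0),\quad(1,1,1),\quad(1,0,1).$$

Impose $y_0=0$, $y_n=1$, and $(s_X,y_{i-1},y_i)\in R$ whenever $i\in X$. For (b), put $y_j=0$ for $j<i$ and $y_j=1$ for $j\ge i$. Put $s_X=1$ if $i\in X$, and $s_X=0$ otherwise.

Suppose that (a) fails. Then $(0,y_{i-1},y_i)\in R$ for all $i$. Regard the $y_i$ as binary terms, with $y_0(u,v)=u$ and $y_n(u,v)=v$. By the definition of $R$, there are terms $t_i$ such that $\mathcal V$ satisfies

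$$t_i(u,u,v,v,v)=u,\qquad t_i(u,v,u,v,u)=y_{i-1}(u,v),\qquad t_i(u,v,u,v,v)=y_i(u,v).$$

In the situation of (F4), put $p_i=t_i(a,b,c,d,c)$ and $q_i=t_i(a,b,c,d,d)$. Then $(p_i,q_i)\in\psi$. By the first identity, all these elements lie in the $\eta$-class of $a$ and $b$. By the other two, the pairs $(a,p_1)$, $(q_i,p_{i+1})$ and $(q_n,b)$ belong to $\theta$, and hence to $\psi$. Thus $(a,b)\in\psi$. So $\mathcal V$ is congruence modular, a contradiction which proves the Claim.

It remains to express this system over $\Gamma$. Fix a subalgebra $\mathbf B$ of some $\mathbf A^N$, a surjective homomorphism $\pi:\mathbf B\to\mathbf M$, and $o=(o_1,\dots,o_N)\in B$ with $\pi(o)=0$.

Let $I_0$ be the instance with a variable $\hat d$ for each $d\in D$, and a constraint $R(\hat d_1,\dots,\hat d_j)$ for each $R\in\Gamma$ and each $(d_1,\dots,d_j)\in R$. Its solutions are the unary polymorphisms.

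Replace every variable of the system by an $N$-tuple of variables. Replace every constraint by a definition, given by (F1), of its preimage under $\pi$. Add $I_0$, and eliminate equalities and conditions $v=d$ by identifying variables, using $\hat d$ for $d$. Give all these constraints cost 0.

For each $X\in\mathcal S$ and each $j\le N$, add a copy of the constraints of $I_0$ in which $\hat o_j$ is replaced by the $j$th variable of $s_X$. Give each of these constraints cost 1. In this way a constant number $\kappa$ of constraints of cost 1 *belong* to each $X$.

Any solution of the constraints of cost 0 can be composed with a unary polymorphism so that each $\hat d$ has value $d$. After this normalization, the constraints belonging to $X$ hold exactly when $s_X=o$. Indeed, a permutation that fixes all elements other than $o_j$ also fixes $o_j$.

By (a), a partition with $K$ members gives a dependent of cost at most $\kappa K$. Conversely, the sets that own a constraint of a dependent $F$ form a cover. Otherwise the solution in (b), lifted through $\pi$ with $o$ representing $0$, would extend to a solution of $F$. This cover has at most $c(F)$ members. An approximation with ratio $\alpha$ would therefore decide the problem in (F5) for $\beta>\alpha\kappa$. □

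## 5. Solving $(P)$ exactly

An *extended formulation* of a polytope is a linear system whose solution set projects onto it. Its size is its number of inequalities.

**Theorem 5.1.** *Let $\Gamma$ be a finite language on a finite domain.*

(i) *If its irreducible instances have bounded treewidth, a minimum-cost dependent and an extended formulation of $P(I)$ can be computed in polynomial time. In particular, $(P)$ can be solved in polynomial time.*

(ii) *Otherwise the polytopes $P(I)$ have no extended formulations of polynomial size. Moreover, deciding whether there is a dependent with at most $m$ constraints is W[1]-hard with parameter $m$. Unless FPT = W[1], neither the minimum-cost dependent problem nor $(P)$ can be solved in polynomial time.*

*Proof.* (i) Let $k$ exceed the bound on the treewidth. By Lemmas 2.2 and 2.3, the minimum cost of a dependent equals that of a $k$-refutation. This gives the algorithm.

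For the formulation, take $x\in[0,1]^E$ and $c=1-x$, and introduce a nonnegative variable $\mu$ for each state. For rules 1 and 2, require that $\mu$ be at most the stated cost. For rules 3 and 4, require that $\mu$ of the conclusion be at most the sum of $\mu$ over the premises. Finally require $\mu(p,\emptyset)\ge1$ for all $p$.

If this system is feasible, every $k$-refutation costs at least 1. Conversely, if every $k$-refutation costs at least 1, let $\mu$ be the minimum of 1 and the least cost of deriving the state. This is a feasible solution. Hence the system projects onto $P(I)$.

(ii) We adapt the grid construction of Grohe [14]. Let $q>r$. By the excluded grid theorem [22], the graph of some irreducible instance $A$ has a $q\times q$ grid minor. Such an instance can be found by enumeration, in time depending only on $q$. Let $m\ge2$ be its number of constraints.

Let $V_i$ be the union of the branch sets in row $i$ and column $i$. These sets are connected, any two of them meet, and each variable lies in at most two. Put $L(v)=\{i:v\in V_i\}$. For a constraint $e$, let $L(e)$ be the union of the sets $L(v)$ over its scope, so that $|L(e)|\le2r$.

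Given a graph $G$, possibly with loops, define an instance $A_G$. Its variables are the pairs $(v,g)$ with $g:L(v)\to V(G)$. Its constraints are the pairs $(e,g)$ with $g:L(e)\to V(G)$ such that $g(i)$ and $g(j)$ are adjacent whenever $i\ne j$. The constraint $(e,g)$ has relation $R_e$, and its scope is obtained from $v_e$ by replacing each $v$ by $(v,g|_{L(v)})$. There are at most $m|V(G)|^{2r}$ constraints.

**Claim.** *Every dependent of $A_G$ has at least $m$ constraints. Those with exactly $m$ are the sets*

$$F_g=\{(e,g|_{L(e)}):e\text{ a constraint of }A\},$$

*where $g:\{1,\dots,q\}\to V(G)$ maps distinct indices to adjacent nodes.*

Each $F_g$ is a copy of $A$, so it is a dependent. Conversely, project a dependent $F$ to $A$. Its image is unsatisfiable, so it is all of $A$ by irreducibility. Thus $|F|\ge m$.

If $|F|=m$, the projection has congestion one and is an isomorphism. So $F$ uses exactly one variable $(v,g_v)$ over each $v$. If $v,v'\in V_i$ share a scope, then $g_v(i)=g_{v'}(i)$. By connectivity there is a common value $g(i)$ on $V_i$. A constraint containing a variable of $V_i\cap V_j$ makes $g(i)$ and $g(j)$ adjacent. Hence $F=F_g$, and the Claim is proved.

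For loopless $G$, the instance $A_G$ has a dependent with at most $m$ constraints exactly when $G$ has a clique of size $q$. This proves W[1]-hardness. The same condition holds exactly when the constant vector with entries $1-1/(m+1)$ lies outside $P(I)$. A polynomial algorithm for $(P)$ would decide this, by the equivalence of optimization and separation [15].

For the lower bound on formulations, let $G$ be the complete graph with loops on $\{0,1\}^n$. The maps $g$ are now the vectors of $\{0,1\}^{qn}$. For $b\in\{0,1\}^{qn}$, the expression $(1-\langle b,g\rangle)^2$ is a sum of terms, each depending on at most two values $g(i),g(j)$. Each term is a linear function of the incidence vector of $F_g$, since some $e$ has $i,j\in L(e)$ and $F_g$ has exactly one constraint over $e$. So there is a vector $\ell_b$ with

$$\ell_b(F_g)=(1-\langle b,g\rangle)^2\qquad\text{for all }g.$$

Put $x^b=(1-1/m)\mathbf 1-\varepsilon\ell_b$. Its slack in the inequality of a dependent $F$ is

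$$|F|/m-1+\varepsilon\ell_b(F).$$

By the Claim, all the points $x^b$ lie in $P(A_G)$ when $\varepsilon>0$ is small enough. Their slacks in the inequalities of the sets $F_g$ form the matrix $\varepsilon(1-\langle b,g\rangle)^2$.

This matrix was used by Fiorini et al. [12], and its nonnegative rank is at least $(3/2)^{qn}$ [20]. By Yannakakis's factorization theorem [25], every extended formulation of $P(A_G)$ has size at least $(3/2)^{qn}-1$. But $A_G$ has at most $m\,2^{2rn}$ constraints, where $m$ does not depend on $n$. Since $q$ is arbitrary, no polynomial bound is possible. □

Theorems 4.1 and 5.1 distinguish three behaviors, and each of them occurs.

**Example 5.2.** Consider the co-biclique language of the introduction. Call a variable *active* if it occurs in an edge constraint, and call a cycle *odd* if it has an odd number of non-edge constraints. As in [7], an instance is unsatisfiable exactly when its active variables contain an odd cycle.

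Take a shortest such cycle $Q$ in an irreducible instance. For each node of $Q$ that meets no edge constraint of $Q$, choose an edge constraint containing it. The chosen constraints are distinct, since one joining two such nodes would give a shorter odd cycle. The cycle with a pendant copy of each chosen constraint is an obstruction of congestion one, so it is isomorphic to the instance. The treewidth is therefore at most two, and Theorem 5.1(i) contains Theorem 4.1 of [7].

**Example 5.3.** On $\{0,1\}$, take the two singleton relations and the relation $(x=y)\wedge(z=u)$. The majority operation preserves them, so a constant-factor approximation exists. Now take a path of equalities of even length, fix its ends to 0 and 1, and pair its equalities arbitrarily into constraints. The resulting instance is irreducible. Dividing the path into intervals and pairing equalities from every two intervals gives arbitrarily large complete minors. Hence Theorem 5.1(ii) applies.

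**Example 5.4.** The language of Horn clauses with at most three literals is a core with no near-unanimity polymorphism (see [10]). Theorem 4.1(ii) applies to it.

## Conclusion

For co-bicliques, a cheapest dependent can be found because it unfolds into a cycle with pendant edges without repeating any constraint. Over an arbitrary finite language, unfolding to bounded treewidth without repetition is exactly what makes $(P)$ compact. A bounded number of repetitions suffices whenever the core has a near-unanimity polymorphism, and unless P = NP these are the only languages with a constant-factor approximation.

Three questions remain. The ratio given by Theorem 3.5 is very large, and we do not know the best ratio for a given language. We also do not know whether the treewidth condition of Theorem 5.1 is decidable, or whether its failure always makes the minimum-cost dependent problem NP-hard.
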